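\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cT}{\mathcal T}
\newcommand{\cI}{\mathcal I}
\newcommand{\cN}{\mathcal N}
\newcommand{\one}{\mathbf 1}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\F}{\mathrm F}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\ph}{\varphi}
\newcommand{\dto}{\xrightarrow{d}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{LOCAL ASYMPTOTICS FOR THE MIXED FRACTIONAL ORNSTEIN--UHLENBECK PROCESS WITH ARBITRARY DRIFT PARAMETER UNDER IRREGULAR OBSERVATION}
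\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the local limit experiment for $(\sigma,H,\alpha)$ in the model
\[
\dd X_t=-\alpha X_t\dd t+\sigma\dd B^H_t+\dd W_t,
\]
observed at irregular times in $[0,T]$, $T\to\infty$, for every $H\in(1/2,1)$ and every real $\alpha$. For $H>3/4$ and $\alpha>0$, local asymptotic normality (LAN) with rate $\sqrt T$ and the full Whittle information holds if and only if the gaps longer than any fixed length cover a vanishing fraction of $[0,T]$. For $1/2<H\le3/4$ and $\alpha>0$, LAN holds with an explicit rate matrix for all designs with vanishing mesh and at most $e^{O(\sqrt T)}$ points, and $\sqrt T$ cannot be replaced by any function of larger order. For $\alpha\le0$ the limit is the product of a Gaussian shift for $(\sigma,H)$ and a drift experiment. The latter is a fractional Ornstein--Uhlenbeck experiment when $\alpha=0$, and is mixed normal with explicit information when $\alpha<0$.
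\end{abstract}

\section{Introduction}
Let $X$ be the mixed fractional Ornstein--Uhlenbeck (mfOU) process
\[
\dd X_t=-\alpha X_t\dd t+\dd M_t,\qquad M_t=\sigma B^H_t+W_t .
\]
Here $B^H$ is a fractional Brownian motion and $W$ an independent Brownian motion. The parameter $\theta=(\sigma,H,\alpha)\in(0,\infty)\times(1/2,1)\times\R$ is unknown. We take $X_0=0$; for $\alpha>0$ we also allow the stationary model $X_0=\int_{-\infty}^0e^{\alpha s}\dd M_s$. The process is observed on a deterministic design, depending on $n$,
\[
0=t_0<t_1<\dots<t_n=T,\qquad T\to\infty .
\]

Three lines of earlier work meet in this problem. The first concerns the noise. Cheridito \cite{Cher} found that $M$ is equivalent to Brownian motion for $H>3/4$ but not for $1/2<H\le3/4$. For a continuous record with $H>3/4$, Chigansky and Kleptsyna \cite{CK23} proved LAN for the parameters of $M$, and Cai and Zhang \cite{CZ} treated $(H,\alpha)$ in the ergodic mfOU model.

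The second concerns the drift. In autoregressive models it is classical that the type of the limit experiment changes at the unit root; see Jeganathan \cite{Jeg}. For a continuous record with known noise law, the fractional OU likelihood was analysed by Kleptsyna and Le Breton \cite{KLB} and, for $\alpha\le0$, by Tanaka \cite{Tan13,Tan15}. The ergodic mfOU case is in \cite{CK19}.

The third is high-frequency LAN theory. Brouste and Fukasawa \cite{BF} introduced non-diagonal rate matrices for fractional Gaussian noise, Chong and Mies \cite{CM} gave a theorem for stationary Gaussian arrays, and mixed fractional Brownian motion is treated in \cite{CS,Sub}. Our starting point is the main theorem of Cai, Shang and Zhang \cite{CSZ}. It gives LAN for the stationary mfOU process with $H>3/4$ on the grid $t_k=kn^{-\kappa}$, $0<\kappa<1$. Their appendices give score limit theorems for $H<3/4$, $H\ne1/2$, and Cai, Shang, Xiao and Zhang \cite{CSXZ} obtain LAN at $H=3/4$. All these results rest on a Toeplitz covariance matrix, and so on a regular grid and stationarity.

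We remove both requirements. For $H>3/4$ we find exactly the designs on which the conclusion of \cite{CSZ} holds. For $1/2<H\le3/4$ a new effect appears: additional observations can destroy LAN, and we locate the sample size at which this becomes possible. For $\alpha\le0$ we obtain the joint limit experiment for all three parameters.

We keep from \cite{CS,CSZ} the expansion of the likelihood in a whitened covariance perturbation with small operator norm and bounded Frobenius norm. We use none of their trace estimates. Instead, a design is represented by a subspace of the Gaussian space of $M$, and score matrices by compressions of Fourier multipliers to it.

\paragraph{Notation.} Put $I_k=(t_{k-1},t_k]$, $\delta_k=t_k-t_{k-1}$, $\Delta=\max_k\delta_k$ and $L=\log(1/\Delta)$. We write $\vartheta=(\sigma,H)$, $\nabla$ for the gradient in $\vartheta$, and $\hat\ph(u)=\int e^{iut}\ph(t)\dd t$. The Frobenius (Hilbert--Schmidt) norm is $\norm\cdot_\F$, and $o_\F(1)$ is a term tending to zero in it. Constants in $\lesssim$ and $\asymp$ do not depend on $n$, and estimates are meant for large $n$.

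Section 2 states the results. Section 3 collects facts on Gaussian likelihood ratios, Section 4 studies each score direction, and Section 5 assembles the expansions. The appendix contains the counterexample.

\section{Main Results}
Set $\rho=2H-1$, $A=\sigma^2\Gamma(2H+1)\sin(\pi H)$ and
\[
f(u)=1+A|u|^{-\rho},\qquad \gamma(r)=\sigma^2H(2H-1)|r|^{\rho-1},\qquad q(u)=-\frac{2\alpha}{\alpha^2+u^2}.
\]
Then $\hat\gamma=f-1$, and $M(\ph)=\int\ph\dd M$ has variance
\begin{equation}\label{eq:norm}
\norm\ph^2=\norm\ph_\vartheta^2:=\frac1{2\pi}\int|\hat\ph|^2f\dd u,\qquad
\norm\ph_2\le\norm\ph\lesssim\norm\ph_1+\norm\ph_2 .
\end{equation}
Let $\ell_n$ be the log-likelihood of the sample. The model is \emph{LAN at $\theta$} with invertible rate matrices $r_n$ and positive definite information $\cI$ if there are $\Xi_n\dto\cN(0,\cI)$ such that, for every bounded sequence $h=h_n$ in $\R^3$,
\[
\ell_n(\theta+r_n^{-1}h)-\ell_n(\theta)=h^\top\Xi_n-\tfrac12h^\top\cI h+o_{P_\theta}(1).
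\]

\begin{theorem}\label{thm:A}
Let $H>3/4$ and $\alpha>0$, with either initial condition. The model is LAN at $\theta$ with rate $\sqrt T$ and information
\[
\cI(\theta)=\frac1{4\pi}\int_\R\binom{\nabla\log f}{q}\binom{\nabla\log f}{q}^{\!\top}\dd u
\]
if and only if
\begin{equation}\label{eq:D}\tag{D}
\frac1T\sum_{k:\,\delta_k>\eta}\delta_k\to0\qquad\text{for every }\eta>0 .
\end{equation}
In that case one may take $\Xi_n=T^{-1/2}\partial_\theta\ell_n(\theta)$.
\end{theorem}

\begin{remark}
Condition \eqref{eq:D} allows a gap of length $o(T)$ and clusters of any density. On a regular grid it says that $\Delta\to0$. The proof also gives $\operatorname{Cov}\Xi_n\to\cI(\theta)$, so the Gram--Schmidt matrices $M_n$ of \cite{CSZ} converge. Their main theorem follows by taking $h_n=M_n^\top h$.
\end{remark}

For the remaining parameter values, put $\gamma_{jk}=(\delta_j\delta_k)^{-1/2}\int_{I_j}\int_{I_k}\gamma(s-t)\dd s\dd t$ and
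\[
J_n=\begin{cases}
\dfrac T{4\pi}\displaystyle\int_\R\nabla\log f\,(\nabla\log f)^\top\dd u,&H>3/4,\\[3mm]
\displaystyle\sum_k\delta_k\int_{\delta_k}^1\nabla\gamma\,(\nabla\gamma)^\top\dd r,&H=3/4,\\[3mm]
\dfrac12\displaystyle\sum_{j,k}\nabla\gamma_{jk}(\nabla\gamma_{jk})^\top,&H<3/4,
\end{cases}
\qquad
v_n=\begin{cases}\sqrt T,&\alpha>0,\\ T,&\alpha=0,\\ e^{|\alpha|T},&\alpha<0.\end{cases}
\]
We also need the Girsanov formula of \cite{KLB}. The process $Y_t=\int_0^t(s(t-s))^{1/2-H}\dd B^H_s$ is a martingale. Let $\Phi_t=\frac{\mathrm d}{\mathrm d\langle Y\rangle_t}\int_0^t(s(t-s))^{1/2-H}B^H_s\dd s$. The law on $[0,1]$ of the solution of $\dd X=-xX\dd t+\dd B^H$, $X_0=0$, has the following log-density with respect to the law of $B^H$:
\begin{equation}\label{eq:gir}
xU^\circ-\tfrac12x^2\Omega^\circ,\qquad U^\circ=-\int_0^1\Phi\dd Y,\quad\Omega^\circ=\int_0^1\Phi^2\dd\langle Y\rangle .
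\end{equation}

\begin{theorem}\label{thm:B}
Let $H\le3/4$ or $\alpha\le0$, and let $\Delta\to0$. If $H\le3/4$, assume also
\begin{equation}\label{eq:N}\tag{N}
\log n=O\bigl(\sqrt T\,\log(1/\Delta)\bigr).
\end{equation}
Put $r_n=\operatorname{diag}(J_n^{1/2},v_n)$ and $\Xi_n=J_n^{-1/2}\nabla\ell_n(\theta)$. There are statistics $U_n,\Omega_n$ such that, for every bounded sequence $(h,x)\in\R^2\times\R$,
\[
\ell_n\Bigl(\theta+r_n^{-1}\tbinom hx\Bigr)-\ell_n(\theta)=h^\top\Xi_n-\tfrac12|h|^2+xU_n-\tfrac12x^2\Omega_n+o_{P_\theta}(1).
\]
Moreover $(\Xi_n,U_n,\Omega_n)\dto(\Xi,U,\Omega)$, where $\Xi$ is standard normal in $\R^2$ and independent of $(U,\Omega)$, and the following holds.
\begin{enumerate}[label=(\alph*)]
\item If $\alpha>0$, then $\Omega=1/(2\alpha)$ and $U\sim\cN(0,\Omega)$. The model is LAN.
\item If $\alpha=0$, then $(U,\Omega)=(U^\circ,\Omega^\circ)$.
\item If $\alpha<0$, then $(U,\Omega)=(-\sqrt{\kappa_\theta}\,Z_1Z_2,\ \kappa_\theta Z_1^2)$ with independent standard normal $Z_1,Z_2$ and
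\[
\kappa_\theta=\frac{1+\sigma^2\Gamma(2H+1)|\alpha|^{1-2H}}{4\alpha^2}\,
\exp\Bigl(-\frac{|\alpha|}\pi\int_\R\frac{\log f(u)}{\alpha^2+u^2}\dd u\Bigr).
\]
The model is locally asymptotically mixed normal.
\end{enumerate}
\end{theorem}

Condition \eqref{eq:N} holds whenever $\log n=O(\sqrt T)$. This order is the best possible.

\begin{theorem}\label{thm:C}
Let $1/2<H\le3/4$, $\alpha>0$, and let $\omega(T)\to\infty$ arbitrarily slowly. There is a sequence of designs with $T\to\infty$, $\Delta\to0$ and $\log n\le\omega(T)\sqrt T$ along which the model is not LAN at $\theta$ for any choice of rate matrices.
\end{theorem}

\begin{remark}
On a regular grid $\log n=\log T+L$, so \eqref{eq:N} is automatic. Theorems \ref{thm:A} and \ref{thm:B} then cover all $H>1/2$ and all $\alpha$, assuming only $\Delta\to0$ and $n\Delta\to\infty$. For $H=3/4$ such a grid gives $1/(J_n^{-1})_{22}=\frac3{64}\sigma^4TL^3$, which is the efficient information for $H$ found in \cite{CSXZ}.
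\end{remark}

\subsection{The basic operators}
Let $\cH$ be the Hilbert space of real $\ph\in L^2(\R)$ with $\norm\ph<\infty$. Schwartz functions are dense in it, and by \eqref{eq:norm} so is $C_c^\infty$. Let $V\subset\cH$ be spanned by
\[
\ph_k(s)=e^{-\alpha(t_k-s)}\one_{I_k}(s),\qquad 1\le k\le n,
\]
and let $\cH_T\supset V$ consist of the $L^2$ functions supported in $[0,T]$. In the stationary model we adjoin $\ph_0(s)=e^{\alpha s}\one_{s\le0}$ to both spaces. The orthogonal projections of $\cH$ onto $V$ and $\cH_T$ are $\Pi$ and $\Pi_T$. A symbol $g(u)$ acts as a Fourier multiplier, and
\[
\cT(g):=\Pi g\Pi .
\]

The sample is equivalent to the linear map $Z$ on $V$ given by $Z(\ph_k)=X_{t_k}-e^{-\alpha\delta_k}X_{t_{k-1}}$ and $Z(\ph_0)=X_0$. Under $\theta'=(\vartheta+c,\alpha+\eps)$ we have $\mathrm d(e^{\alpha t}X_t)=e^{\alpha t}(\mathrm dM_t-\eps X_t\dd t)$. Solving for $X$ gives $Z(\ph)=M(\ph-K\ph)$, where $K:V\to\cH$ is
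\[
K\ph(s)=\eps\,\one_{s>s_0}\int_s^\infty e^{-(\alpha+\eps)(t-s)}\ph(t)\dd t .
\]
Here $s_0=0$ if $X_0=0$, and $s_0=-\infty$ in the stationary model. So $Z$ is isonormal on $V$ under $\theta$, and has covariance operator $1+S(c,\eps)$ under $\theta'$, where
\begin{equation}\label{eq:S}
\langle S(c,\eps)\ph,\ph\rangle=\norm{\ph-K\ph}_{\vartheta+c}^2-\norm\ph^2 .
\end{equation}
We write $D(\eps)=S(0,\eps)$. Note that $S(c,0)=\cT(d_c)$, with
\[
d_c=f_{\vartheta+c}/f-1,\qquad\text{whose linear part is}\qquad g_c=c^\top\nabla\log f .
\]

\section{Preliminaries: Gaussian likelihood ratios}
Let $Z$ be isonormal on a real Hilbert space. Let $S$ be a symmetric Hilbert--Schmidt operator with eigenpairs $(s_j,e_j)$. Put $Q(S)=\sum_js_j(Z(e_j)^2-1)$. This is linear in $S$ and has variance $2\norm S_\F^2$. If $1+S>0$, the log-likelihood ratio of covariance $1+S$ against covariance $1$ is
\begin{equation}\label{eq:Lam}
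\Lambda(S)=\tfrac12Q\bigl(S(1+S)^{-1}\bigr)+\tfrac12\tr F(S),\qquad F(s)=\frac s{1+s}-\log(1+s).
\end{equation}
In particular $\ell_n(\theta')-\ell_n(\theta)=\Lambda(S(c,\eps))$ and $c^\top\nabla\ell_n(\theta)=\frac12Q(\cT(g_c))$.

Call a sequence $S_n$ \emph{diffuse} if $\norm{S_n}_\F=O(1)$ and $\norm{S_n}_\op\to0$. Call $D_n$ \emph{concentrated} if $\norm{D_n}_\F=O(1)$, $1+D_n$ is bounded below by a positive constant, and for each $\eta>0$ there are orthogonal projections $P_n$ of bounded rank with $\limsup\norm{D_n-P_nD_nP_n}_\F\le\eta$. Part (b) below is the standard criterion used in \cite{CS,CSZ}.

\begin{lemma}\label{lem:G}
\begin{enumerate}[label=(\alph*)]
\item On each set $\{\norm S_\F\le C,\ 1+S\ge1/C\}$, the map $\Lambda$ is Lipschitz from $\norm\cdot_\F$ to $L^2$.
\item If $S_n$ is diffuse, then $\Lambda(S_n)=\frac12Q(S_n)-\frac14\norm{S_n}_\F^2+o_P(1)$. If also $\frac12\norm{S_n}_\F^2\to v$, then $\frac12Q(S_n)\dto\cN(0,v)$.
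\item If $S_n$ is diffuse and $D_n$ concentrated, then $\Lambda(S_n+D_n)=\Lambda(S_n)+\Lambda(D_n)+o_P(1)$. Any finite family of such $Q(S_n)$ is asymptotically independent of any finite family of such $\Lambda(D_n)$.
\item If $\norm S_\op\le1/2$, then $-E\Lambda(S)\asymp\operatorname{Var}\Lambda(S)\asymp\norm S_\F^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The map $S\mapsto S(1+S)^{-1}$ is Lipschitz by the resolvent identity. The set is convex, and the gradient $-S(1+S)^{-2}$ of $\tr F(S)$ is bounded on it in $\norm\cdot_\F$.

(b), (d) Use \eqref{eq:Lam}, the relations $F(s)=-s^2/2+O(|s|^3)$ and $-F(s)\asymp s^2$ for $|s|\le1/2$, and Lyapunov's theorem.

(c) Put $S_n'=(1-P_n)S_n(1-P_n)$ and $D_n'=P_nD_nP_n$. Then $\norm{S_n-S_n'}_\F\le2(\operatorname{rank}P_n)^{1/2}\norm{S_n}_\op\to0$. Since $S_n'$ and $D_n'$ act on orthogonal subspaces, additivity and independence hold exactly for them. Apply (a) and let $\eta\to0$. For several sequences $D_n$, project onto the sum of the ranges of their projections.
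\end{proof}

\section{Analysis of the score functions}
\subsection{Bounds valid for every design}
Fix $0<\tau<(1-\rho)/2$. For a symbol $g$ put
\[
|g|_*=\sup_u\,(|u|\wedge1)^\tau|g(u)|,\qquad|g|_2^2=\frac1{2\pi}\int|g|^2\dd u .
\]
Within distance $|c|$ of $\vartheta$, the first two $\vartheta$-derivatives of $f$ are bounded by a multiple of $|u|^{-\rho}(1+\log^2|u|)(|u|\vee|u|^{-1})^{2|c|}$. Hence, for small $c$,
\begin{equation}\label{eq:sym}
|g_c|_*\lesssim|c|,\qquad|d_c-g_c|_*\lesssim|c|^2,\qquad\text{and likewise for $|\cdot|_2$ if $H>3/4$.}
\end{equation}
The next lemma rests on an estimate of Christoffel-function type; compare \cite{MNT}.

\begin{lemma}\label{lem:C}
For every $\eta>0$ and large $T$,
\[
\norm{g\Pi_T}_\op\lesssim T^\tau|g|_*,\qquad
\norm{g\Pi}_\F^2\le(1+\eta)T|g|_2^2+C_\eta T^{1-\rho}\bigl(|g|_*^2+|g|_2^2\bigr).
\]
\end{lemma}

\begin{proof}
We first show that every $\ph$ in the complexification of $\cH_T$ satisfies
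\begin{equation}\label{eq:chr}
f(u)|\hat\ph(u)|^2\le T\bigl(1+\eta+C_\eta|Tu|^{-\rho}\bigr)\norm\ph^2 .
\end{equation}
Take $\chi\in C_c^\infty$ with $0\le\chi\le1$, $\chi=1$ on $[0,1]$ and $\norm\chi_2^2\le1+\eta/2$, and put $\chi_T=\chi(\cdot/T)$. The transform of $\ph\chi_T$ is a convolution, so by Cauchy--Schwarz
\[
f(u)|\widehat{\ph\chi_T}(u)|^2\le\norm\ph^2\,\frac T{2\pi}\int|\hat\chi(y)|^2\frac{f(u)}{f(u-y/T)}\dd y .
\]
The ratio in the integral is at most $1+|y/(Tu)|^\rho$. This proves \eqref{eq:chr} when $X_0=0$. In the stationary model the remainder $\ph(1-\chi_T)$ is a multiple of $\ph_0(1-\chi_T)$ with $L^1$ norm $\lesssim\norm\ph$. As $f(u)\lesssim1+T|Tu|^{-\rho}$, it is absorbed for large $T$.

For the operator bound, use $|g|\le T^\tau|g|_*$ on $|u|\ge1/T$, and use \eqref{eq:chr} with $2\tau+\rho<1$ on $|u|<1/T$. For an orthonormal basis $(e_j)$ of $V$, the sum $\sum_j|\hat e_j(u)|^2$ is the supremum of $|\hat\ph(u)|^2$ over complex unit vectors of $V$. Integrating \eqref{eq:chr} against $|g|^2$ therefore gives the Frobenius bound.
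\end{proof}

\subsection{The trace limit for irregular designs}
Let $O_\eta$ be the union of the cells $I_k$ longer than $\eta\le1$. Let $\xi\in C^\infty$ be supported in $[-R,R]$, and suppose that $\xi_t=\xi(\cdot-t)$ is supported in $[0,T]$. Approximate $\xi_t$ by $\sum_{\delta_k\le\eta}\xi_t(t_k)\ph_k$. The error is supported in $[t-R-1,t+R+1]$, is bounded, and is $O(\eta)$ outside $O_\eta$. By \eqref{eq:norm},
\begin{equation}\label{eq:app}
\dist(\xi_t,V)^2\le C_\xi\bigl(\eta^2+|O_\eta\cap[t-R,t+R]|\bigr).
\end{equation}

\begin{proposition}\label{prop:Sz}
Let $\alpha\in\R$, and let $g$ be real and even with $|g|_*+|g|_2<\infty$. Under \eqref{eq:D}, $T^{-1}\norm{\cT(g)}_\F^2\to|g|_2^2$. If \eqref{eq:D} fails and $g$ is bounded with $|g|_2>0$, then $\liminf T^{-1}\norm{\cT(g)}_\F^2<|g|_2^2$.
\end{proposition}

\begin{proof}
By truncation and Lemma \ref{lem:C} we may assume $g$ bounded. The multiplier $f^{-1/2}$ is a unitary map $\mathcal U:L^2(\R)\to\cH$. Define $\xi\in\cH$ by $\hat\xi=gf^{-1/2}$. Then $\norm\xi=|g|_2$ and $g\,\mathcal U\psi=\int\psi(t)\xi_t\dd t$. Let $E=\mathcal U\one_{[0,T]}\mathcal U^{-1}$ and
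\[
x_n=\int_0^T\dist(\xi_t,V)^2\dd t,\qquad y_n=\int_{\R\setminus[0,T]}\norm{\Pi\xi_t}^2\dd t .
\]
An operator $\psi\mapsto\int\psi(t)w_t\dd t$ on $L^2$ has squared Frobenius norm $\int\norm{w_t}^2\dd t$. Hence
\begin{equation}\label{eq:id}
\norm{gE}_\F^2=T|g|_2^2,\qquad\norm{\Pi g}_\F^2=T|g|_2^2-x_n+y_n,\qquad\norm{\Pi g-gE}_\F^2=x_n+y_n .
\end{equation}
Lemma \ref{lem:C} and the second identity give $y_n\le x_n+o(T)$.

Assume \eqref{eq:D}. Approximating $\xi$ in $\cH$ by a function in $C_c^\infty$ and integrating \eqref{eq:app} gives $x_n=o(T)$, so $y_n=o(T)$. Also, by dominated convergence,
\[
\norm{gE-Eg}_\F^2=2\int(|s|\wedge T)\,(\mathcal U^{-1}\xi)(s)^2\dd s=o(T).
\]
Write $\approx$ for equality up to $o(\sqrt T)$ in $\norm\cdot_\F$. Then $\Pi g\approx gE\approx Eg\approx g\Pi$, the last step by taking adjoints in the first. Thus $\Pi g\Pi\approx\Pi g\approx gE$, which proves the first claim.

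Now suppose $|O_\eta|\gtrsim T$ along a subsequence. Refining the design increases $y_n$, and some refinement satisfies \eqref{eq:D}. So $y_n=o(T)$ still holds. Since $0\ne\xi\in L^2(\R)$, there is an interval $I$ of length $\eta/2$ on which $\xi$ is not a multiple of $e^{\alpha s}$. Whenever $I+t$ lies in a single cell, \eqref{eq:norm} gives
\[
\dist(\xi_t,V)\ge\dist_{L^2(I)}(\xi,\R e^{\alpha s})>0 .
\]
Such $t\in[0,T]$ have measure at least $|O_\eta|/2-O(1)$. Hence $x_n\gtrsim T$ along the subsequence. The second claim follows from \eqref{eq:id} and $\norm{\cT(g)}_\F\le\norm{\Pi g}_\F$.
\end{proof}

\subsection{\texorpdfstring{The $(\sigma,H)$-directions of the score functions}{The (sigma,H)-directions of the score functions}}
For $H\le3/4$ the symbol $g_c$ is not square integrable, and the information comes from short time scales. In the next three lemmas we assume $H\le3/4$ and $\Delta\to0$.

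For an even integrable kernel $\psi$ supported in $[-1,1]$, define the $n\times n$ matrix
\[
G(\psi)_{jk}=(\delta_j\delta_k)^{-1/2}\int_{I_j}\int_{I_k}\psi(s-t)\dd s\dd t .
\]
Young's inequality gives $\norm{G(\psi)}_\op\le\norm\psi_1$. Applying Cauchy--Schwarz to the off-diagonal entries gives
\begin{equation}\label{eq:up}
\norm{G(|\psi|)}_\F^2\le\sum_k\Bigl[2\int_0^1(r\wedge\delta_k)\psi(r)^2\dd r+4\Bigl(\int_0^{\delta_k}|\psi(r)|\dd r\Bigr)^2\Bigr].
\end{equation}

\begin{lemma}\label{lem:W}
Let $(\zeta,g,m)$ be one of
\[
(c^\top\nabla\gamma,\ g_c,\ |c|),\qquad(\gamma_{\vartheta+c}-\gamma,\ d_c,\ |c|),\qquad(\gamma_{\vartheta+c}-\gamma-c^\top\nabla\gamma,\ d_c-g_c,\ |c|^2),
\]
and let $\psi=\zeta\one_{[-1,1]}$. For every $\eta>0$ and large $n$, uniformly in small $c$,
\[
\bigl|\norm{\cT(g)}_\F-\norm{G(\psi)}_\F\bigr|\le\eta\norm{G(|\psi|)}_\F+C_\eta m\sqrt T .
\]
\end{lemma}

\begin{proof}
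Dropping $\ph_0$ changes $\cT(g)$ by an operator of rank at most two and norm $\lesssim mT^\tau$, so we drop it. We have $gf=\hat\zeta$ and $\norm\psi_1+|\zeta(1)|+\int_1^\infty|\zeta'|\lesssim m$. Integration by parts gives
\[
|gf-\hat\psi|(u)=2\Bigl|\int_1^\infty\zeta(r)\cos(ur)\dd r\Bigr|\lesssim m/|u| .
\]
Using this for $|u|\ge1$ and \eqref{eq:sym} for $|u|<1$, we see that $g-\hat\psi/f$ is $O(m)$ in both $|\cdot|_*$ and $|\cdot|_2$. By Lemma \ref{lem:C}, replacing $g$ with $\hat\psi/f$ costs $O(m\sqrt T)$.

The functions $e_k=\ph_k/\norm{\ph_k}_2=\delta_k^{-1/2}(1+O(\Delta))\one_{I_k}$ are orthonormal in $L^2$. Let $\Sigma\ge1$ be their Gram matrix in $\cH$, and let $\tilde G_{jk}=\iint e_j(s)e_k(t)\psi(s-t)\dd s\dd t$. Then $\cT(\hat\psi/f)$, as an operator on $V$, is unitarily equivalent to $\Sigma^{-1/2}\tilde G\Sigma^{-1/2}$, and
\[
\norm{\tilde G-G(\psi)}_\F\lesssim\Delta\norm{G(|\psi|)}_\F,\qquad\norm{\tilde G}_\op\le\norm\psi_1 .
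\]
The function $(f-1-\eta)_+$ is integrable, and $\sum_k|\hat e_k(u)|^2\le T$ by Bessel's inequality. So $\Sigma\le1+\eta+\Sigma'$ with $\Sigma'\ge0$ and $\tr\Sigma'\le C_\eta T$. It follows that $O_\eta(T)$ eigenvalues of $\Sigma$ exceed $1+2\eta$. Splitting the spectrum at that point,
\[
\norm{\Sigma^{-1/2}\tilde G\Sigma^{-1/2}-\tilde G}_\F\le2\norm{(1-\Sigma^{-1/2})\tilde G}_\F\le2\eta\norm{\tilde G}_\F+C_\eta\sqrt T\norm\psi_1 .
\]
Rescaling $\eta$ completes the proof.
\end{proof}

Put $\psi_c=c^\top\nabla\gamma\,\one_{[-1,1]}$. On $(0,1]$ we have $\psi_c=\gamma p$, where $p(r)=a+b\log r$ and $c\mapsto(a,b)$ is a fixed linear bijection. Let
\[
\lambda_k=\log(1/\delta_k)\ge L,\qquad N(c)=\sum_k\delta_k^{2\rho}\bigl(p(\delta_k)^2+b^2\bigr).
\]

\begin{lemma}\label{lem:I}
Uniformly in $c$, we have $\frac12\norm{G(\psi_c)}_\F^2=(1+o(1))c^\top J_nc$ and $\norm{G(|\psi_c|)}_\F^2\lesssim c^\top J_nc$. Moreover
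\begin{align}
c^\top J_nc&\asymp N(c)\gtrsim|c|^2\sum_k\delta_k^{2\rho}\lambda_k^{-2}\ge TL^4|c|^2&&(H<3/4),\label{eq:J1}\\
c^\top J_nc&\asymp\sum_k\delta_k\lambda_k(a^2+b^2\lambda_k^2)\ge TL(a^2+b^2L^2)&&(H=3/4).\label{eq:J2}
\end{align}
\end{lemma}

\begin{proof}
\emph{Case $H<3/4$.} The last two inequalities in \eqref{eq:J1} follow from $|a|\le|p(\delta_k)|+|b|\lambda_k$ and $2\rho<1$. Substituting $r=\delta_ky$ in \eqref{eq:up} gives $\norm{G(|\psi_c|)}_\F^2\lesssim N(c)$. Since $\nabla\gamma\in L^2(1,\infty)$,
\[
(2c^\top J_nc)^{1/2}=\norm{G(\psi_c)}_\F+O(\sqrt T|c|).
\]
So it remains to show that $\norm{G(\psi_c)}_\F^2\gtrsim N(c)$.

The $k$th diagonal entry is a fixed positive multiple of $\delta_k^\rho(p(\delta_k)+bm_0)$. Here $m_0$ is the mean of $\log y$ under the normalised weight $y^{\rho-1}(1-y)_+$ on $y>0$. It therefore suffices to prove
\begin{equation}\label{eq:b}
\norm{G(\psi_c)}_\F^2\gtrsim b^2\sum_k\delta_k^{2\rho}.
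\end{equation}
Fix a large $M_0$. Call $k$ \emph{good} if $t_k+\delta_k$ lies in a cell $I_j$ with $\delta_j\le M_0\delta_k$. Then $l=(t_j-t_k)/\delta_k\in[1,M_0+1]$. By Cauchy--Schwarz, the norm of row $k$ is at least
\[
\frac1{\delta_k\sqrt l}\Bigl|\int_{I_k}\int_{t_k}^{t_j}\psi_c(s-t)\dd s\dd t\Bigr|\gtrsim\delta_k^\rho|p(\delta_k)+bm_l|,
\]
where $m_l$ is the mean of $\log y$ under the normalised weight $y^{\rho-1}\min(y,1,l+1-y)_+$. The ratio of this weight to the previous one increases on $(0,1)$ and is infinite on $(1,l+1)$. So $m_l>m_0$, and by compactness the difference is bounded below. Comparing with the diagonal entry, each good row has norm $\gtrsim\delta_k^\rho|b|$.

Now consider the bad indices $k$ with $t_k+\delta_k$ in a given cell $I_j$. They satisfy $0\le t_{j-1}-t_k<\delta_k$. Hence $z_k=t_{j-1}-t_{k-1}$ obeys $\delta_k\le z_k<2\delta_j/M_0$, and $z_{k'}\le z_k/2$ for any two such indices $k<k'$. Summing a geometric series, their total $\sum\delta_k^{2\rho}$ is at most $C(\delta_j/M_0)^{2\rho}$, with $C$ depending only on $\rho$. In the same way the indices with $t_k+\delta_k>T$ contribute at most $C\Delta^{2\rho}$. Since $\sum_k\delta_k^{2\rho}\ge T$, the good indices carry at least half of this sum when $M_0$ is large. This proves \eqref{eq:b}.

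\emph{Case $H=3/4$.} Here $c^\top J_nc=\gamma(1)^2\sum_k\delta_k\int_0^{\lambda_k}(a-by)^2\dd y$. This gives \eqref{eq:J2}, and hence $N(c)+T|c|^2\lesssim c^\top J_nc/L$. The bound on $G(|\psi_c|)$ follows from \eqref{eq:up}. The diagonal entries contribute $O(N(c))$ to $\norm{G(\psi_c)}_\F^2$.

On $[0,T]^2$ let $\Psi(s,t)=\psi_c(s-t)$ if $s,t$ lie in different cells, and $\Psi(s,t)=0$ otherwise. Then
\[
\norm\Psi_2^2=2\sum_k\int_0^1(r\wedge\delta_k)\psi_c^2\dd r+O(|c|^2)=2c^\top J_nc+O(N(c)+|c|^2).
\]
Let $P$ denote averaging over cells. The off-diagonal entries contribute $\norm{(P\otimes P)\Psi}_2^2$, and by symmetry
\[
0\le\norm\Psi_2^2-\norm{(P\otimes P)\Psi}_2^2\le2\sum_k\int_{t\notin I_k}\min_{y\in\R}\int_{I_k}(\psi_c(s-t)-y)^2\dd s\dd t .
\]
Split the $t$-integral where $\dist(t,I_k)$ equals $\delta_k$ and $1-\delta_k$. Use Poincar\'e's inequality in the middle range and $y=0$ elsewhere. The $k$th term is then at most a multiple of
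\[
\int_0^{2\delta_k}r\psi_c^2\dd r+\delta_k^3\int_{\delta_k}^1(\psi_c')^2\dd r+\delta_k^2|c|^2\lesssim\delta_k\bigl(p(\delta_k)^2+|c|^2\bigr).
\]
The sum over $k$ is $O(N(c)+T|c|^2)=o(c^\top J_nc)$.
\end{proof}

Condition \eqref{eq:N} is used only in the next lemma.

\begin{lemma}\label{lem:R}
Assume \eqref{eq:N} and $c^\top J_nc=O(1)$. Then $\psi=(\gamma_{\vartheta+c}-\gamma-c^\top\nabla\gamma)\one_{[-1,1]}$ satisfies $\norm{G(|\psi|)}_\F\to0$.
\end{lemma}

\begin{proof}
Let $\gamma_1=\gamma\one_{[-1,1]}$, the kernel with $(a,b)=(1,0)$. We claim that
\begin{equation}\label{eq:cl}
|a|+|b|\log n\to0,\qquad|c|^4\norm{G(\gamma_1)}_\F^2\to0 .
\end{equation}
For $H=3/4$, \eqref{eq:J2} gives $|a|\lesssim(TL)^{-1/2}$ and $|b|\lesssim(TL^3)^{-1/2}$. It also gives $|c|^2\norm{G(\gamma_1)}_\F^2\lesssim|c|^2\sum\delta_k\lambda_k\lesssim1$. With \eqref{eq:N} this proves \eqref{eq:cl}.

For $H<3/4$, \eqref{eq:J1} and \eqref{eq:N} give $|c|\log n\lesssim1/L$. Also $\norm{G(\gamma_1)}_\F^2\lesssim\sum\delta_k^{2\rho}$. Cells shorter than $n^{-1/\rho}$ contribute at most $1$ to this sum, and the others have $\lambda_k\lesssim\log n$. So $|c|^2\sum\delta_k^{2\rho}\lesssim\log^2n$ by \eqref{eq:J1}, and \eqref{eq:cl} follows.

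We have $\gamma_{\vartheta+c}/\gamma=e^{p+z}$ with a constant $z=O(|c|^2)$. On $[n^{-2/\rho},1]$ the function $p$ tends to zero uniformly, so there $|\psi|\le o(1)|\psi_c|+C|c|^2\gamma_1$. This part is negligible by Lemma \ref{lem:I} and \eqref{eq:cl}. On $(0,n^{-2/\rho})$ we have $|\psi|\lesssim r^{\rho/2-1}$. This part has $L^1$ norm $O(1/n)$, so its $n\times n$ matrix has Frobenius norm $O(n^{-1/2})$.
\end{proof}

\begin{proposition}\label{prop:noise}
Under the assumptions of Theorem \ref{thm:B}, $J_n$ is positive definite for large $n$. Let $c=J_n^{-1/2}h$ with $h$ bounded. Then $|c|=O(T^{-1/2})$, and $|c|=o(T^{-1/2})$ if $H\le3/4$. The sequence $\cT(g_c)$ is diffuse, and
\[
\tfrac12\norm{\cT(g_c)}_\F^2=|h|^2+o(1),\qquad\cT(d_c)=\cT(g_c)+o_\F(1).
\]
\end{proposition}

\begin{proof}
For $H\le3/4$, combine Lemmas \ref{lem:W}--\ref{lem:R} and let $\eta\to0$. For $H>3/4$, the components of $\nabla\log f$ span the same plane as $w$ and $w\log|u|$, where $w=1-1/f$. So $J_n/T$ is a fixed positive definite matrix, and we apply Proposition \ref{prop:Sz}, Lemma \ref{lem:C} and \eqref{eq:sym}. In both cases $\norm{\cT(g_c)}_\op\lesssim T^{\tau-1/2}\to0$.
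\end{proof}

\subsection{\texorpdfstring{The $\alpha$-direction of the score functions}{The alpha-direction of the score functions}}
Here $H\in(1/2,1)$ is arbitrary and $\eps=x/v_n$, with $x=x_n$ bounded. We show that $D(\eps)$ is diffuse for $\alpha>0$ and concentrated for $\alpha\le0$.

\begin{lemma}\label{lem:pos}
Let $\alpha>0$. For every design, $\norm K_\F=O(1)$ and $D(\eps)=\eps\cT(q)+o_\F(1)$. Also $\partial_\alpha\ell_n(\theta)=\frac12Q(\cT(q))+O_P(1)$.
\end{lemma}

\begin{proof}
In the stationary model $K$ is the multiplier $\eps/(\alpha+\eps+iu)$, and
\[
\Bigl|1-\frac\eps{\alpha+\eps+iu}\Bigr|^2-1=\eps q(u)+O\Bigl(\frac{\eps^2}{1+u^2}\Bigr).
\]
When $X_0=0$, $K$ differs from this multiplier by the rank-one map
\[
\ph\mapsto\eps\,e^{(\alpha+\eps)s}\one_{s\le0}\int_0^Te^{-(\alpha+\eps)t}\ph(t)\dd t,
\]
of norm $O(|\eps|)$. In both cases Lemma \ref{lem:C} gives $\norm K_\F\lesssim|\eps|\sqrt T$ and $\norm{D(\eps)-\eps\cT(q)}_\F\lesssim|\eps|+\eps^2\sqrt T$. Letting $\eps\to0$ for fixed $n$ gives $\norm{D'(0)-\cT(q)}_\F\lesssim1$, and hence the last claim.
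\end{proof}

\begin{lemma}\label{lem:zero}
Let $\alpha=0$ and $\Delta\to0$. Then $\norm K_\F=O(1)$, $D(\eps)$ is concentrated, and
\[
\Lambda(D(\eps))=xU^\circ-\tfrac12x^2\Omega^\circ+o_P(1),
\]
where $U^\circ,\Omega^\circ$ are computed from the fractional Brownian motion $(T^{-H}B^H_{Tt})_{t\le1}$.
\end{lemma}

\begin{proof}
Let $\cH^\circ$ be the completion of $L^2(0,1)$ under $\norm\ph_\circ^2=\operatorname{Var}\int\ph\dd B^H$, which is a multiple of $\int|\hat\ph|^2|u|^{-\rho}\dd u$. Put $R_x\ph(s)=\int_s^1e^{-x(t-s)}\ph(t)\dd t$ for $s\in[0,1]$.

For $\chi\in C_c^\infty(\R)$ we have $|\int\ph\chi|^2\lesssim\norm\ph_\circ^2\int|\hat\chi|^2|u|^\rho\dd u$. So integration against a smooth function is bounded on $\cH^\circ$, and $\ph\mapsto\hat\ph(u)$ has squared norm $\lesssim(1+|u|)^\rho$. Now
\[
\widehat{R_x\ph}(u)=\int_0^1\ph(t)\int_0^te^{ius-x(t-s)}\dd s\dd t=\frac{\hat\ph(u)-\int_0^1e^{-xt}\ph(t)\dd t}{x+iu}.
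\]
Use the first form for $|u|\le1$ and the second for $|u|>1$. This functional of $\ph$ then has squared norm $\lesssim(1+|u|)^{\rho-2}$, which is integrable against $|u|^{-\rho}$. So $R_x$ is Hilbert--Schmidt on $\cH^\circ$, with locally bounded norm, and the same is clear on $L^2(0,1)$. By the identity $R_x-R_y=(y-x)R_xR_y$, the map $x\mapsto R_x$ is continuous in $\norm\cdot_\F$, and $(1-xR_x)^{-1}=1+xR_0$. Let $D_x^\circ$ and $D_x^W$ denote $(1-xR_x)^*(1-xR_x)-1$ on $\cH^\circ$ and on $L^2(0,1)$ respectively.

The rescaled processes $B^H$ and $W$ define an isonormal process on $\cH^\circ\oplus L^2(0,1)$. It extends $Z$ when $\cH_T$ is embedded by the isometry
\[
\ph\mapsto\sigma T^H\bigl(\ph(T\cdot),\ \eta_n\ph(T\cdot)\bigr),\qquad\eta_n=\sigma^{-1}T^{1/2-H}\to0 .
\]
Under this embedding $K$ is a restriction of $xR_x\oplus xR_x$, so $\norm K_\F=O(1)$. Also $D(\eps)=\tilde\Pi(D_x^\circ\oplus D_x^W)\tilde\Pi$, where $\tilde\Pi$ projects onto the image of $V$.

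This image consists of the pairs $(\ph,\eta_n\ph)$ with $\ph$ a step function on a partition of mesh $\Delta/T$. Hence $\tilde\Pi(\chi,0)\to(\chi,0)$ for smooth $\chi$, while
\[
\norm{\tilde\Pi(0,\chi)}\le\eta_n\sup_\ph\frac{|\int\ph\chi|}{\norm\ph_\circ}\to0 .
\]
So $\tilde\Pi\to1\oplus0$ strongly. For bounded $x$ the operators $D_x^\circ\oplus D_x^W$ lie in a $\norm\cdot_\F$-compact set, and therefore $D(\eps)=D_x^\circ\oplus0+o_\F(1)$. This sequence is concentrated.

Finally, if $\dd X=-xX\dd t+\dd B^H$ and $X_0=0$, then $\int\ph\dd X=\int(1-xR_x)\ph\dd B^H$. So $\Lambda(D_x^\circ)$ is the log-density \eqref{eq:gir}. Lemma \ref{lem:G}(a) completes the proof.
\end{proof}

\begin{lemma}\label{lem:neg}
Let $\alpha<0$ and $\Delta\to0$. Then $\norm K_\F=O(1)$ and $D(\eps)$ is concentrated. There are orthonormal $e_1,e_2\in V$, not depending on $x$, such that
\[
\Lambda(D(\eps))=-x\sqrt{\kappa_\theta}\,Z(e_1)Z(e_2)-\tfrac12x^2\kappa_\theta Z(e_1)^2+o_P(1).
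\]
\end{lemma}

\begin{proof}
Put $\beta=-\alpha$, $\beta'=\beta-\eps$ and $y_\beta(s)=e^{-\beta s}\one_{s>0}$. For $\ph\in V$,
\[
K\ph=y_{\beta'}\int_0^T\eps e^{\beta't}\ph(t)\dd t-\eps\,y_{\beta'}*\ph .
\]
The second term has Frobenius norm $O(|\eps|\sqrt T)=o(1)$ by Lemma \ref{lem:C}. In the first, $\eps e^{\beta't}=xe^{-\beta(T-t)}e^{-\eps t}$ with $\eps T\to0$, and $y_{\beta'}\to y_\beta$ in $\cH$. The functional $l(\ph)=\int_0^Te^{-\beta(T-t)}\ph(t)\dd t$ is uniformly bounded on $\cH$. Let $w_n\in V$ represent it on $V$. Then, up to $o_\F(1)$, $K$ is the map $\ph\mapsto x\langle w_n,\ph\rangle y_\beta$.

By \eqref{eq:app} and approximation, $\Pi y_\beta\to y_\beta$. Hence $\langle w_n,y_\beta\rangle=l(\Pi y_\beta)=Te^{-\beta T}+o(1)\to0$. With the Cauchy law $\mu(\mathrm du)=\beta\dd u/(\pi(\beta^2+u^2))$,
\[
\norm{y_\beta}^2=\frac1{2\beta}\int f\dd\mu=\frac{1+\sigma^2\Gamma(2H+1)\beta^{1-2H}}{2\beta}.
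\]
The reflection $t\mapsto T-t$ preserves $\norm\cdot$. So \eqref{eq:app} also gives
\[
\norm{w_n}^2=\sup_{\ph\in V}\frac{l(\ph)^2}{\norm\ph^2}\longrightarrow s_*:=\sup_{\ph\in L^1\cap L^2(0,\infty)}\frac{(\int e^{-\beta t}\ph\dd t)^2}{\norm\ph^2}.
\]
Polynomials times $e^{-\beta t}$ are dense in $L^1\cap L^2(0,\infty)$, by uniqueness of Laplace transforms. Their Fourier transforms are the functions $P(z)/(\beta-iu)$, with $P$ a real polynomial and $z=(\beta+iu)/(\beta-iu)$. For such $\ph$,
\[
\int e^{-\beta t}\ph\dd t=\frac{P(0)}{2\beta},\qquad\norm\ph^2=\frac1{2\beta}\int|P(z)|^2f\dd\mu .
\]
Under $\mu$, the point $z$ is uniform on the unit circle. Szeg\H o's theorem \cite{GS} states that the infimum of $\int|P(z)|^2f\dd\mu$ over polynomials with $P(0)=1$ is $\exp\int\log f\dd\mu$. Real polynomials suffice because $f$ is even. Thus $s_*=(2\beta)^{-1}\exp(-\int\log f\dd\mu)$, and $s_*\norm{y_\beta}^2=\kappa_\theta$.

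Let $e_1,e_2$ be obtained from $\Pi y_\beta,w_n$ by orthonormalisation, and put $\nu=x\sqrt{\kappa_\theta}$. By \eqref{eq:S},
\[
D(\eps)=-\nu(e_1\otimes e_2+e_2\otimes e_1)+\nu^2e_2\otimes e_2+o_\F(1).
\]
On the span of $e_1,e_2$, the identity plus the main term is the covariance matrix of $(Z_1,Z_2-\nu Z_1)$. It has determinant one and bounded entries, so $D(\eps)$ is concentrated. The corresponding log-density ratio at $(z_1,z_2)$ is $-\nu z_1z_2-\frac12\nu^2z_1^2$. Apply Lemma \ref{lem:G}(a).
\end{proof}

\section{The limit experiments via operator expansions}
\subsection{Operator expansion of the likelihood ratio}
\begin{proposition}\label{prop:split}
If $|c|=O(T^{-1/2})$, $\eps\to0$ and $\norm K_\F=O(1)$, then
\[
S(c,\eps)=\cT(d_c)+D(\eps)+o_\F(1).
\]
\end{proposition}

\begin{proof}
By \eqref{eq:S}, the remainder has quadratic form $-2\langle d_c\ph,K\ph\rangle+\langle d_cK\ph,K\ph\rangle$. Its Frobenius norm is at most $\norm K_\F(2\norm{d_c\Pi}_\op+\norm{d_cK}_\op)$. If $X_0=0$, then $K$ maps into $\cH_T$. In the stationary model $K$ is a bounded multiplier and commutes with $d_c$. In either case both operator norms are $\lesssim\norm{d_c\Pi_T}_\op\lesssim T^{\tau-1/2}$, by Lemma \ref{lem:C} and \eqref{eq:sym}.
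\end{proof}

\subsection{Proofs of the expansions}
\begin{proof}[Proof of Theorem \ref{thm:A}]
Let $(c,\eps)=h/\sqrt T$ with $h$ bounded, and put $g=g_{(h_1,h_2)}+h_3q$. For every design, Proposition \ref{prop:split}, Lemmas \ref{lem:C} and \ref{lem:pos}, and \eqref{eq:sym} give $S(c,\eps)=T^{-1/2}\cT(g)+o_\F(1)$, and $T^{-1/2}\cT(g)$ is diffuse. By Lemma \ref{lem:G}(a),(b),
\begin{equation}\label{eq:exp}
\ell_n(\theta+h/\sqrt T)-\ell_n(\theta)=\frac{Q(\cT(g))}{2\sqrt T}-\frac{\norm{\cT(g)}_\F^2}{4T}+o_{P_\theta}(1).
\end{equation}
The first term is $T^{-1/2}h^\top\partial_\theta\ell_n(\theta)+o_{P_\theta}(1)$, by Lemma \ref{lem:pos}.

Under \eqref{eq:D}, Proposition \ref{prop:Sz} shows that the quadratic forms $h\mapsto\norm{\cT(g)}_\F^2/(2T)$ converge to $\frac12|g|_2^2=h^\top\cI(\theta)h$. Lemma \ref{lem:G}(b) and the Cram\'er--Wold device give the limit law of $\Xi_n$. The matrix $\cI(\theta)$ is positive definite because $1-1/f$, $(1-1/f)\log|u|$ and $q$ have different orders at infinity.

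If \eqref{eq:D} fails, take $h=(0,0,1)$. By Proposition \ref{prop:Sz}, the right side of \eqref{eq:exp} converges along a subsequence to $\cN(-v/2,v)$ with $v<\cI(\theta)_{33}$. This excludes LAN with rate $\sqrt T$ and information $\cI(\theta)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:B}]
Let $c=J_n^{-1/2}h$ and $\eps=x/v_n$. Propositions \ref{prop:noise} and \ref{prop:split}, with Lemmas \ref{lem:pos}--\ref{lem:neg}, give
\[
S(c,\eps)=\cT(g_c)+D(\eps)+o_\F(1).
\]
By Proposition \ref{prop:noise} and Lemma \ref{lem:G}(b), $\Lambda(\cT(g_c))=h^\top\Xi_n-\frac12|h|^2+o_{P_\theta}(1)$, and $\Xi_n$ is asymptotically standard normal.

Suppose $\alpha>0$, so that $H\le3/4$. Then $D(\eps)=\eps\cT(q)+o_\F(1)$ is diffuse, and $\norm{\cT(q)}_\F^2/(2T)\to\frac12|q|_2^2=1/(2\alpha)$. To bound the cross term, split $g_c$ at $|u|=1$. The low-frequency part has Frobenius norm $\lesssim|c|\sqrt T$. The high-frequency part has operator norm $\lesssim|c|$, and the trace norm of $\cT(q)$ is $\norm{|q|^{1/2}\Pi}_\F^2\lesssim T$. Hence
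\[
|\eps\tr(\cT(g_c)\cT(q))|\lesssim|c|\sqrt T\to0 .
\]
Lemma \ref{lem:G}(a),(b) and the Cram\'er--Wold device now give case (a), with $U_n=Q(\cT(q))/(2\sqrt T)$ and $\Omega_n=1/(2\alpha)$.

Suppose $\alpha\le0$. Put $\Lambda_\pm=\ell_n(\sigma,H,\alpha\pm1/v_n)-\ell_n(\theta)$, and define
\[
U_n=\tfrac12(\Lambda_+-\Lambda_-),\qquad\Omega_n=-\Lambda_+-\Lambda_- .
\]
By Lemmas \ref{lem:zero} and \ref{lem:neg}, $(U_n,\Omega_n)$ has the stated limit and $\Lambda(D(\eps))=xU_n-\frac12x^2\Omega_n+o_{P_\theta}(1)$. Since $\cT(g_c)$ is diffuse and $D(\eps)$ is concentrated, Lemma \ref{lem:G}(a),(c) gives the expansion and the independence in cases (b) and (c).
\end{proof}

\section{Concluding summary}
The noise and the drift enter the covariance perturbation additively, up to a negligible term. The noise part is diffuse and produces a Gaussian shift. Its information depends on the design only through \eqref{eq:D} when $H>3/4$ and \eqref{eq:D} holds, but on the individual gaps when $H\le3/4$. The drift part is diffuse for $\alpha>0$ and concentrated for $\alpha\le0$, which explains the product form of the non-ergodic limits. The argument uses that $f$ is bounded at high frequencies, and it does not cover $H\le1/2$.

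\appendix
\section{Why the sample size must be restricted}
\begin{proof}[Proof of Theorem \ref{thm:C}]
For large integers $T$ choose integers $\nu\to\infty$ with $\nu\le T$ and $2\nu^2\le\omega(T)$. Put
\[
\delta=e^{-\nu^2\sqrt T},\qquad x_T=\frac1{\nu\sqrt T},\qquad
m=\begin{cases}\lfloor\delta^{-2\rho}\rfloor,&H<3/4,\\ \lfloor1/(\delta\log(1/\delta))\rfloor,&H=3/4.\end{cases}
\]
Then $m\delta\to0$. Take $m$ short cells of length $\delta$, followed by $\nu T$ equal cells that fill the rest of $[0,T]$. We have $\Delta\le1/\nu$ and $n\le\delta^{-2}$, so $\log n\le\omega(T)\sqrt T$.

For $|x|\le x_T$ put $c=(0,x)$, $S_x=\cT(d_c)$ and $\psi=(\gamma_{\vartheta+c}-\gamma)\one_{[-1,1]}$. Then $\norm{S_x}_\op\to0$ and $\sqrt T|c|\to0$, uniformly in $x$, and $\gamma_{\vartheta+c}/\gamma=(1+O(x))|r|^{2x}$.

If $0\le x\le x_T$, then $|\psi|\lesssim\gamma\min\{1,x_T(1+|\log|r||)\}$. In \eqref{eq:up} the short cells contribute $O(1)$ and the others $O(\nu Tx_T^2)=o(1)$. Lemmas \ref{lem:W} and \ref{lem:G}(d) give
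\begin{equation}\label{eq:right}
\sup_{0\le x\le x_T}E_\theta\Lambda(S_x)^2=O(1).
\end{equation}

If $x=-x_T$, then $|\psi|\le\psi+Cx_T\gamma\one_{[-1,1]}$. By \eqref{eq:up}, $x_T^2\norm{G(\gamma\one_{[-1,1]})}_\F^2\lesssim x_T^2(1+\nu T)\to0$. So Lemma \ref{lem:W} with $\eta=1/2$ gives $\norm{S_x}_\F\ge\frac12\norm{G(\psi)}_\F-o(1)$. Since $\delta^{-x_T}=e^\nu$, we have $\psi\ge\frac12e^\nu\gamma$ for $|r|\le2\sqrt\delta$. Keeping only pairs of short cells with $1\le|j-k|\le\sqrt m$,
\[
\norm{G(\psi)}_\F^2\gtrsim e^{2\nu}m\delta^{2\rho}\sum_{1\le i\le\sqrt m}i^{2\rho-2}\gtrsim e^{2\nu}\to\infty .
\]
By Lemma \ref{lem:G}(d) and Chebyshev's inequality,
\begin{equation}\label{eq:left}
\Lambda(S_{-x_T})\to-\infty\quad\text{in probability}.
\end{equation}

Suppose LAN holds with rates $r_n$ and information $\cI$, and put $w_n=r_n(0,x_T,0)^\top$. If $w_n$ is bounded along a subsequence, the log-likelihood ratios at $h=-w_n$ are tight along it, contrary to \eqref{eq:left}. So $|w_n|\to\infty$. For fixed $R>0$, the local parameter $h=Rw_n/|w_n|$ then corresponds to some $x\in[0,x_T]$. Along a subsequence its log-likelihood ratio converges to $\cN(-v/2,v)$ with $v\ge R^2\lambda_{\min}(\cI)$. For large $R$ this contradicts \eqref{eq:right}, by Fatou's lemma.
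\end{proof}

\end{document}
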